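\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\bG}{\mathbf G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}

\title{Subgroup Universality via One Weighted Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freezing an auxiliary input of an equivariant network leaves a model that is equivariant to the stabilizer of that input. The universality theorem of Goel et al.\ (2026) says that this model is universal whenever the original network is. Its proof transports the target function along an orbit, and a complete argument must then extend the result from the orbit to the whole domain. We give a proof that uses neither step: a single weighted average over the group is equivariant everywhere, and one inequality shows that it approximates the target at the frozen input. This handles all compact groups and all closed convex output spaces. For arbitrary compact output spaces, we prove the theorem under the form of universality that the original proof uses, and show by example that it is false otherwise. We also shorten the proof of the companion theorem on equivariant MLPs, replacing approximation by an exact ReLU formula.
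\end{abstract}

\section{Introduction}

A network built for one symmetry group can be reused for a smaller one. If $f_\theta(x,v)$ is equivariant to a compact group $\bG$, and $\cH$ is a value of the second input with stabilizer $G$, then $f_\theta(\cdot,\cH)$ is equivariant to $G$. \citet{goel} call such models Any-Subgroup Equivariant Networks (ASEN). Their main guarantee, Thm.~2 of that paper, is that a universal family $f_\theta:\cX\times\cV\to\cY$ gives a universal family $f_\theta(\cdot,\cH):\cX\to\cY$.

To prove this, one must turn a $G$-equivariant target $f^*$ into a $\bG$-equivariant function for the base network to approximate. The existing route has two stages. (I) Define a function over the orbit $\cO=\bG\cH$ by $(x,g\cH)\mapsto gf^*(g^{-1}x)$, and check that it is well defined, continuous and equivariant. (II) Pass from $\cX\times\cO$ to $\cX\times\cV$. \citet{goel} justify (II) by the closedness of $\cO$, which is not sufficient. For convex $\cY$, the standard repair is to apply the Tietze or Dugundji extension theorem and then average the extension over the group.

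We observe that the averaging can do the whole job, since universality only requires an approximate match with $f^*$. We average the translates $g^{-1}f^*(gx)$, giving most of the weight to those that are already close to $f^*$. The result is defined by one formula on all of $\cX\times\cV$. This removes (I), because no orbit representative is chosen, and it removes (II), because nothing is left to extend. Our contributions are:
\begin{itemize}
\item We prove the universality theorem for convex outputs from one formula and one inequality, with Haar measure as the only outside tool (Lem.~\ref{lem:lift} and Thm.~\ref{thm:univ}(i)).
\item We treat the arbitrary compact outputs allowed in the original statement. If the base family is assumed universal only on the whole of $\cX\times\cV$, that statement is false (Prop.~\ref{prop:counter}). If universality includes closed invariant subdomains, as the original proof takes for granted, it holds in full, by a short argument (Thm.~\ref{thm:univ}(ii)).
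\item We prove the other theorem of \citet{goel}, on simulating equivariant MLPs, with zero error and explicit weights (Thm.~\ref{thm:mlp}).
\end{itemize}

\section{Related Work}

\paragraph{Subgroup Universality}
The closest work is \citet{goel}, from which we take the setting and the two theorems, but none of the auxiliary results. \citet{ashman} earlier approximated non-equivariant operators by equivariant ones with fixed extra inputs. \citet{michaeli} apply the universality theorem to positional encodings, citing it without a new proof. Stage (I) is the classical construction of an induced map \citep{bredon}. Related reductions to a stabilizer appear in \citet{sannai} and, for invariant functions with a transitive action on the auxiliary space, in \citet{garcia}.

\paragraph{Equivariant Extension}
For outputs in a finite-dimensional representation, stage (II) is the Tietze--Gleason theorem \citep{gleason,palais}. Convex targets in a Banach space can be handled in the same way using \citet{dugundji}. For other targets, equivariant extension is known to depend on the topology of the target \citep{jaworowski}, and our counterexample is an elementary instance of this. These theorems produce exact extensions, which is more than universality needs. We use none of them.

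\paragraph{Weighted Averaging}
Our averaging operator is not new. For finite groups it is an instance of $\lambda$-equitune \citep{basu}, and in general it is an instance of probabilistic symmetrization \citep{kim} and of weighted frames \citep{dym}. Those works use it to make a backbone equivariant. Concentrating the weight is the familiar idea of an approximate identity. What we add is the choice of a weight on the auxiliary input that lets the average replace both stages of the proof.

\section{Method}

\subsection{Lifting by a Weighted Average}\label{sec:lift}

Throughout, $\bG$ is a compact group, $\cX$ and $\cV$ are compact metric $\bG$-spaces, and $\cH\in\cV$ has stabilizer $G$ and orbit $\cO$. Groups and spaces are Hausdorff, and actions are jointly continuous. A family of continuous equivariant maps into $\cY$ is \emph{universal on} an invariant domain if it uniformly approximates every continuous equivariant map from that domain to $\cY$. For compact $\cY$, this refers to its unique uniform structure, and hence to any compatible metric if there is one.

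We call $\cY$ \emph{convex} if it is a closed convex invariant subset of a Banach space on which $\bG$ acts linearly. Examples are $\RR^m$ with any representation, and a cube or probability simplex with permuted coordinates. We write $dg$ for the Haar probability measure on $\bG$, which is invariant under left and right translation and positive on nonempty open sets \citep[Ch.~2]{folland}.

Let $\cY$ be convex and $f^*:\cX\to\cY$ continuous. Given a continuous weight $w:\cV\to(0,\infty)$, our lift of $f^*$ is
\begin{equation}\label{eq:lift}
F(x,v)=\frac{\int_{\bG} w(gv)\,g^{-1}f^*(gx)\,dg}{\int_{\bG} w(gv)\,dg}.
\end{equation}
If $f^*$ is $G$-equivariant, then $g^{-1}f^*(gx)=f^*(x)$ whenever $g\cH=\cH$. We will therefore make $w$ large near $\cH$.

\subsection{Permutation Subgroups via Edge Orbits}

For $G\le S_n$, ASEN with $K=2$ freezes a matrix $A\in\RR^{n\times n}$ whose entries label the $G$-orbits on ordered pairs of nodes. Thus $A_{ij}=A_{kl}$ exactly when $(k,l)=(g(i),g(j))$ for some $g\in G$. Let $a_1<\dots<a_q$ be the labels. The base model is a message-passing network (MPNN), and we only need layers of the form
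\begin{equation}\label{eq:mpnn}
x_i\longmapsto \phi\Big(\sum_{j=1}^n\psi(A_{ij},x_j)\Big),
\end{equation}
with message function $\psi$ and node update $\phi$. An \emph{order 1 $G$-MLP} is a map $T_L\circ\sigma\circ\dots\circ\sigma\circ T_1$, where the $T_r:\RR^n\to\RR^n$ are linear and $G$-equivariant and $\sigma$ is a continuous nonlinearity applied entrywise.

\section{Theoretical Results}

We begin with an example that delimits what can be proved (Prop.~\ref{prop:counter}), and then state the approximation property of the lift (Lem.~\ref{lem:lift}). The simulation theorem (Thm.~\ref{thm:mlp}) and the universality theorem (Thm.~\ref{thm:univ}) follow, numbered as in \citet{goel}. The two theorems are independent of each other. All proofs are in App.~\ref{app:proofs}.

\begin{restatable}{proposition}{PropCounter}\label{prop:counter}
There are compact metric $\bG$-spaces $\cX,\cV,\cY$ with $|\bG|=2$, a family $f_\theta$ universal on $\cX\times\cV$, and a point $\cH\in\cV$ such that $f_\theta(\cdot,\cH)$ is not universal for the stabilizer of $\cH$.
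\end{restatable}

\paragraph{Approximate Lifts}
The obstruction disappears once outputs can be averaged.

\begin{restatable}{lemma}{LemLift}\label{lem:lift}
Let $\cY$ be convex, let $f^*:\cX\to\cY$ be continuous and $G$-equivariant, and let $\epsilon>0$. There is a continuous $\bG$-equivariant $F:\cX\times\cV\to\cY$ with $\|F(x,\cH)-f^*(x)\|\le2\epsilon$ for all $x\in\cX$.
\end{restatable}

\paragraph{Exact Simulation of Equivariant MLPs}
\citet{goel} expand a linear layer in a basis of orbit indicators, and approximate a one-hot encoder and a product by two separate MLPs. We write down the message function directly, so there is no error to follow through the layers.

\begin{restatable}{theorem}{ThmMLP}\label{thm:mlp}
On any compact subset of $\RR^n$, an order 1 $G$-MLP with $L$ layers equals an ASEN with $K=2$ and $L$ layers of the form \eqref{eq:mpnn}. Each message function is a ReLU network with one hidden layer of $2q$ units, and each node update is $\sigma$ or the identity.
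\end{restatable}

\paragraph{Universality}
We now state the main theorem.

\begin{restatable}{theorem}{ThmUniv}\label{thm:univ}
Let $\bG$ be a compact group, let $\cX,\cV$ be compact metric $\bG$-spaces, and let $\cH\in\cV$ have stabilizer $G$ and orbit $\cO$. Let $f_\theta:\cX\times\cV\to\cY$ be a family of continuous $\bG$-equivariant maps. Assume one of the following:
\begin{enumerate}
\item[(i)] $\cY$ is convex, and the family is universal on $\cX\times\cV$.
\item[(ii)] $\cY$ is any compact $\bG$-space, and the family is universal on the closed invariant subdomain $\cX\times\cO$.
\end{enumerate}
Then the maps $f_\theta(\cdot,\cH)$ uniformly approximate every continuous $G$-equivariant map $\cX\to\cY$.
\end{restatable}

Case (i) covers networks that output vectors or class probabilities, and does not need $\cY$ to be compact. Case (ii) is what the argument of \citet{goel} establishes. For compact $\cY$, its hypothesis is also necessary for the conclusion (see the end of App.~\ref{app:proofs}), so no true instance of the original statement is lost. This also shows that stage (II) is equivalent to the theorem itself, which is why case (i) is the substantive one.

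\section{Conclusion and Future Directions}

For convex outputs, universality passes from a compact group to a stabilizer through a single weighted average. For general compact outputs, it passes exactly when the base family is universal over the orbit of the frozen input. Our proof gives no bound on the size of the base network. Since the lift \eqref{eq:lift} is explicit, a natural next step is to estimate its regularity and transfer approximation rates from the base model to the subgroup model.

\appendix
\section{Proofs}\label{app:proofs}

\PropCounter*
\begin{proof}
Let $\bG=\{\pm1\}$ act by multiplication on $\cX=\{\pm1\}$ and $\cV=[-1,1]$, and trivially on $\cY=\{\pm1\}$. A continuous $F:\cX\times\cV\to\cY$ does not depend on $v$, since $\cV$ is connected. If $F$ is equivariant, then $F(1,0)=F(-1,0)$, so $F$ is constant. Hence the two constant maps form a universal family. The point $\cH=1$ has trivial stabilizer, so $f^*(x)=x$ is an admissible target. Its uniform distance from both constants is $2$.
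\end{proof}

\LemLift*
\begin{proof}
For any continuous $w>0$, the map $F$ in \eqref{eq:lift} is continuous, because its integrands are jointly continuous and $\bG$ is compact. Its values are averages of points of $\cY$, so they lie in $\cY$. For $k\in\bG$, substituting $g\mapsto gk^{-1}$ in both integrals gives $F(kx,kv)=kF(x,v)$.

To choose $w$, put
\[
\delta(g)=\max_{x\in\cX}\|g^{-1}f^*(gx)-f^*(x)\|,
\qquad
B=\{g\cH:\delta(g)\ge\epsilon\}.
\]
The function $\delta$ is continuous and vanishes on the stabilizer $G$, so $B$ is compact and $\cH\notin B$. Let $u(v)=\operatorname{dist}(v,B)$, or $u\equiv1$ if $B$ is empty. Then $u(g\cH)=0$ whenever $\delta(g)\ge\epsilon$. Also $c=\int u(g\cH)\,dg>0$, because the integrand is continuous, nonnegative, and positive at the identity. With $w=1+tu$ and $t>0$, every $x$ satisfies
\[
\|F(x,\cH)-f^*(x)\|
\le\frac{\int\big(1+t\,u(g\cH)\big)\,\delta(g)\,dg}{1+tc}
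\le\frac{\max\delta+tc\,\epsilon}{1+tc}.
\]
The right side tends to $\epsilon$ as $t\to\infty$, so it is at most $2\epsilon$ for large $t$.
\end{proof}

\ThmMLP*
\begin{proof}
Let $T$ be one of the linear layers, and let $M>0$ bound the absolute values of the entries of all inputs that it receives from the compact domain. Equivariance says that $T_{g(i)g(j)}=T_{ij}$ for $g\in G$. So there are numbers $t_1,\dots,t_q$ with $T_{ij}=t_m$ whenever $A_{ij}=a_m$. Set $t_0=0$.

For each $l$, choose an affine function $b_l$ with $b_l(a_m)\ge M$ for $m\ge l$ and $b_l(a_m)\le-M$ for $m<l$. If the labels are $1,\dots,q$, one can take $b_l(a)=M(2a-2l+1)$. Define
\[
\psi(a,z)=\sum_{l=1}^q(t_l-t_{l-1})\Big[\operatorname{ReLU}\big(z+b_l(a)\big)-\operatorname{ReLU}\big(b_l(a)\big)\Big].
\]
For $a=a_m$ and $|z|\le M$, the bracket equals $z$ if $l\le m$ and $0$ otherwise. The sum telescopes to $t_mz$, so $\sum_j\psi(A_{ij},x_j)=(Tx)_i$. Do this for each layer, taking $\phi=\sigma$ in all layers but the last and $\phi=\mathrm{id}$ in the last.
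\end{proof}

Here the weight-sharing observation is from \citet{ravanbakhsh}, its reading as message passing is from \citet{goel}, and gating a ReLU with a large bias is a standard device. If the MPNN must use MLPs with some other continuous nonpolynomial activation, one obtains approximation to arbitrary accuracy. Indeed, such MLPs approximate every continuous function, and in particular $\psi$ and $\phi$, uniformly on compact sets \citep{leshno}. This mode of convergence is preserved by finite sums and compositions of continuous maps.

\ThmUniv*
\begin{proof}
Let $f^*:\cX\to\cY$ be continuous and $G$-equivariant.

(i) Given $\epsilon>0$, take $F$ from Lem.~\ref{lem:lift}, and choose $\theta$ with $\|f_\theta-F\|\le\epsilon$ on $\cX\times\cV$. Then $\|f_\theta(x,\cH)-f^*(x)\|\le3\epsilon$ for all $x$.

(ii) Consider the compact invariant set $S=\{(gx,g\cH,gf^*(x)):g\in\bG,\ x\in\cX\}$. If $g\cH=\cH$, then $gf^*(x)=f^*(gx)$. So the only point of $S$ over any $(x,\cH)$ is $(x,\cH,f^*(x))$. By invariance, the projection $S\to\cX\times\cO$ is an equivariant bijection, and by compactness it is a homeomorphism. The last coordinate of its inverse is a continuous equivariant map $F:\cX\times\cO\to\cY$ with $F(\cdot,\cH)=f^*$. Approximate $F$ by $f_\theta$ and set $v=\cH$.
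\end{proof}

The map in (ii) is the same induced map that \citet{goel} use. Describing it by its graph replaces their three verifications by one.

Finally, we check that the hypothesis in (ii) is necessary when $\cY$ is compact. Suppose that the conclusion holds, and let $F:\cX\times\cO\to\cY$ be continuous and equivariant. Then $F(\cdot,\cH)$ is $G$-equivariant, so the maps $f_\theta(\cdot,\cH)$ approximate it uniformly. The action $\bG\times\cY\to\cY$ is uniformly continuous, so $f_\theta(gx,g\cH)=gf_\theta(x,\cH)$ approximates $gF(x,\cH)=F(gx,g\cH)$ uniformly in $g$ and $x$. Thus the family is universal on $\cX\times\cO$.

\end{document}
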